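# Where Does the Mined Boundary Go? Outlier Mining with Posterior Sampling as Neyman–Pearson Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier mining selects the auxiliary examples on which an out-of-distribution (OOD) detector is trained. POEM (Ming et al., 2022) does this by fitting a Bayesian linear regression to two fixed target logits and repeatedly collecting outliers near the boundary of a posterior sample. We determine where this loop ends up when the features are fixed, the model has a bias term, the pool is unlimited and all past batches are kept. The answer is governed by the ratio ρ of in-distribution (ID) points to mined outliers.

For ρ > 1, the boundary converges almost surely to Mahalanobis distance √(ρ−1) from the ID mean. Under a nondegeneracy condition, the limit locally minimizes the *exact* false positive rate among halfspaces whose worst-case ID rejection rate is at most 1/ρ. The balanced choice ρ = 1, which POEM uses, is critical: the weights vanish and the boundary moves onto the ID mean. For elliptical outliers, posterior sampling then finds the Tukey depth halfspace of that mean. Its weights decay as $t^{-1/3}$, compared with $t^{-1/2+o(1)}$ for greedy mining.

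## 1. Introduction

Training with auxiliary outliers improves OOD detection (Hendrycks et al., 2019), and it matters which outliers are used (Chen et al., 2021). POEM (Ming et al., 2022) selects those with a high *boundary score*, meaning a logit close to zero under a model drawn from a posterior. True logits are unavailable, so the posterior is updated with one constant target for all outliers and the opposite constant for all ID points.

This makes the loop unusual. A point is selected because its predicted logit is zero, and the model is then told that its logit is far from zero. The residuals on new outliers never shrink, so the usual analysis of Thompson sampling does not apply. Ming et al. (Appendix C) argue informally that the estimated boundary approaches the true one, while their Theorem 6.1 assumes that outliers near the true boundary are already available. We therefore ask: *which boundary does mining with fixed logits actually find?*

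We show that the loop optimizes a constrained problem that appears nowhere in its design. Every least-squares fit accepts a fixed ellipsoid around the ID mean, and each mined batch lowers the false positive rate (FPR) on average, to first order. The second fact is unexpected because the update also contains a pull from the ID data, and is multiplied by a matrix that depends on the whole history. An exact sum-of-squares identity shows that neither can reverse the descent. Our main contributions are:

- We give an exact formula for the position of the fitted boundary, and a descent identity for the 0–1 error on outliers.
- For ρ > 1, we prove almost sure convergence from every start to stationary points of a Neyman–Pearson problem, and to a local minimizer when these are nondegenerate. No parametric model is assumed.
- For ρ = 1, we prove that the boundary collapses onto the ID mean and identify its direction. We also derive a cube-root law, with its constant, that separates posterior sampling from greedy mining.

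## 2. Preliminaries

**Features and detectors.** Features lie in $\mathbb R^d$, $d\ge2$. The ID training set has $n'$ points and a nonsingular covariance. The algorithm below is affine equivariant, so we take the ID mean to be $0$ and the ID covariance to be $I$. Distances are thus Mahalanobis distances.

Let $\phi(x)=(1,x)$. We identify $f=(\beta,w)$ with the function $f(x)=f^\top\phi(x)=\beta+w^\top x$, and write $e=(1,0)$ for the constant function. The detector accepts $x$ as ID when $f(x)\ge0$. Its FPR is
$$F(f)=\mathcal P_{\rm aux}(f(x)\ge0),$$
and its boundary lies at signed distance $z(f)=\beta/|w|$ from the ID mean.

**Regression with fixed logits.** Each epoch adds the ID set with target $+1$ and $n$ mined outliers with target $-1$. These are POEM's targets up to sign and scale. Put $\rho=n'/n\ge1$.

Let $S_t$ be the average of $\phi\phi^\top$ over the outliers of the first $t$ epochs, and write $\|f\|_S^2=f^\top Sf$. The total squared error divided by $nt$ is $L(f;S_t)$, where
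$$L(f;S)=\rho|f-e|^2+\|f+e\|_S^2.\tag{1}$$
Let $f_t=(\beta_t,w_t)$ be its minimizer and $A_t=\rho I+S_t$. With a flat prior and likelihood variance $n\sigma^2$, the posterior sample is
$$\tilde f_t\sim\mathcal N\big(f_t,\ \sigma^2(tA_t)^{-1}\big).\tag{2}$$
The case $\sigma=0$ is greedy mining.

**Auxiliary outliers.** We assume that $\mathcal P_{\rm aux}$ has a $C^\infty$ density $p$, and that $\{p>0\}$ is the interior of a compact convex set $K$. We also assume that this interior contains the closed ball $\mathcal B_\rho$ of radius $\sqrt{\rho-1}$ about $0$. The Gaussian model of Ming et al. satisfies these conditions after a smooth truncation at any large radius.

**Mining rule.** The first batch is arbitrary in $K$. Batch $t+1$ maximizes the boundary score $-|\tilde f_t(x)|$ over an unlimited pool:

- If $\tilde f_t$ changes sign on $K$, its points are drawn independently from the *slice* $\{\tilde f_t=0\}$, with density proportional to $p$.
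- Otherwise they are minimizers of $|\tilde f_t|$ on $K$. If $\tilde f_t$ is constant, they are drawn independently from $\mathcal P_{\rm aux}$.

We write $m(f)$ for the mean of the slice $\{f=0\}$.

## 3. Outlier Mining: A Neyman–Pearson View

We first find the constraint that the regression enforces (Section 3.1), then the objective that mining lowers (Section 3.2). Section 3.3 combines them. Proofs are in the appendices.

### 3.1. The Class Ratio Locates the Boundary

**Lemma 3.1.** *Let $f$ minimize (1) for any set of outliers, and suppose $w\ne0$. Let $a(x)=f(x)/|w|$ be the signed distance to its boundary. Then, averaging over these outliers,*
$$z(f)^2=\rho-1+\frac{(\operatorname{avg}a)^2+(\rho-1)\operatorname{avg}(a^2)}{\rho},\qquad z(f)\ge0.$$

If the stored outliers are within root-mean-square distance $\epsilon$ of the fitted boundary, then $\rho-1\le z^2\le\rho-1+\epsilon^2$. This holds for every pool, queue and feature map.

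Every fit is therefore feasible for the problem
$$\text{minimize } F(f)\quad\text{subject to}\quad \beta\ge\sqrt{\rho-1}\,|w|.\tag{3}$$
For $\rho>1$, the constraint says exactly that every distribution with the ID mean and covariance is rejected with probability at most $1/\rho$. This is the sharp one-sided Chebyshev inequality, as used by Lanckriet et al. (2002). So (3) is a Neyman–Pearson problem at level $1/\rho$.

### 3.2. Mining Lowers the Exact False Positive Rate

Differentiating the integral that defines $F$ gives
$$\nabla F(f)=q(f)\,\phi(m(f)),\qquad q(f)=\frac1{|w|}\int_{\{f=0\}}p.\tag{4}$$
To first order, a batch on the boundary with mean $y$ moves $f_t$ by $v/t$, where $v$ is defined next.

**Lemma 3.2 (Descent identity).** *Let $f$ minimize (1), let $f(y)=0$, and put $v=(\rho I+S)^{-1}[\rho(e-f)-\phi(y)]$. Then*
$$\phi(y)^\top v=-\rho|v|^2-\tfrac12\|v\|_S^2-\tfrac12\|v-f\|_S^2 .$$

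Take $y=m(f)$ and use (4). The expected update then lowers the FPR to first order, unless $v=0$ and all stored outliers lie on the boundary.

### 3.3. Putting Together: The Limit of the Loop

Let $\rho>1$. The function $F$ is invariant under positive scaling and nondecreasing in $\beta$. Hence (3) reduces to minimizing $F$ on the sphere
$$\mathcal T=\{f:\ \beta=1-1/\rho,\ \ |w|=\sqrt{\rho-1}/\rho\}.$$
The boundary of $f\in\mathcal T$ touches $\mathcal B_\rho$ at $-\rho w$. By (4), $f$ is a critical point of $F|_{\mathcal T}$ exactly when $m(f)=-\rho w$. That is, the outliers on the boundary are centered at the point of contact.

**Theorem 3.3.** *Let $\rho>1$. For every batch size $n$, every $\sigma\ge0$ and every first batch, the following hold almost surely.*

*(a) $F(f_t)$ converges to a limit in $(0,1)$, and every limit point of $(f_t)$ is a critical point of $F|_{\mathcal T}$. In particular, $z(f_t)\to\sqrt{\rho-1}$.*

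*(b) If all critical points of $F|_{\mathcal T}$ have nonsingular Hessians, then $f_t$ converges to a local minimizer of (3).*

Call $\mathcal P_{\rm aux}$ *elliptical* with center $\nu$ and shape $\Gamma\succ0$ if $p(x)$ depends only on $(x-\nu)^\top\Gamma^{-1}(x-\nu)$.

**Corollary 3.4.** *Let $\rho>1$ and let $\mathcal P_{\rm aux}$ be elliptical with $\nu\neq0$. If $\Gamma$ is proportional to the ID covariance, then $f_t$ converges almost surely to the global minimizer of (3). For general $\Gamma$, the limiting FPR is the global minimum whenever it is below $1/2$.*

**Remark.** The number of mined outliers sets the operating point. Mining one outlier per twenty ID points optimizes the FPR under a worst-case true positive rate of 95%. Random sampling does not do this. Its limit depends only on the first two moments of $\mathcal P_{\rm aux}$, and by Lemma 3.1 it never lies on $\mathcal T$.

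## 4. Balanced Mining: Tukey Depth and a Cube-Root Law

POEM mines as many outliers as there are ID points, which corresponds to $\rho=1$. The sphere $\mathcal T$ then shrinks to the zero function, so the direction $u_t=w_t/|w_t|$ needs a separate analysis. Let $F_0(u)=\mathcal P_{\rm aux}(u^\top x\ge0)$. Its minimum over unit vectors is the halfspace depth (Tukey, 1975) of the ID mean in the outlier distribution.

**Theorem 4.1.** *Let $\rho=1$. Almost surely:*

*(a) $f_t\to0$, the mean of the mined outliers converges to the ID mean, and $z(f_t)\to0$.*

*(b) If $\sigma=0$, or on the event $t|w_t|^2/\log t\to\infty$, the sequence $F_0(u_t)$ converges and every limit point of $(u_t)$ is a critical point of $F_0$ on the unit sphere.*

**Theorem 4.2.** *Let $\rho=1$ and let $\mathcal P_{\rm aux}$ be elliptical with $\nu\ne0$. Let $u_*=-\Gamma^{-1}\nu/|\Gamma^{-1}\nu|$, the minimizer of $F_0$. Let $M_*$ be the mean of $xx^\top$ on the slice $\{u_*^\top x=0\}$. Almost surely:*

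*(a) For greedy mining, $|w_t|=t^{-1/2+o(1)}$.*

*(b) For posterior sampling with any $\sigma>0$, we have $u_t\to u_*$ and*
$$t\,|w_t|^3\to6\sigma^2\tau,\qquad \tau=|\Gamma^{-1}\nu|\,\operatorname{tr}\!\Big[\Big(\Gamma-\frac{\Gamma u_*u_*^\top\Gamma}{u_*^\top\Gamma u_*}\Big)(I+M_*)^{-1}\Big]>0.$$

**Remark.** In the Gaussian model of Ming et al., the Bayes boundary is halfway between the class means. Balanced posterior sampling finds its direction but places the boundary through the ID mean, where half of the ID distribution is rejected.

Posterior sampling does not prevent this, but it slows the decay of the weights. The posterior has width of order $t^{-1/2}$, so the sampled boundaries tilt by angles of order $t^{-1/6}$.

## 5. Further Discussion on the Model

Our results concern POEM's mining branch. Its test-time detector is an energy score, and nothing here contradicts its reported performance. We include a bias term, whereas the analysis of Ming et al. uses hyperplanes through the midpoint of the two means. In that analysis the position of the boundary is fixed in advance.

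The implemented method also retrains its features and uses a finite pool and a finite queue. Lemma 3.1 allows all three, but the convergence theorems do not cover them.

Some other assumptions are less important when $\rho>1$. Step 1 of Appendix C uses the posterior only through $\tilde f_t-f_t\to0$, and it does not use $\mathcal B_\rho\subset K$. With a Gaussian prior, noisy targets or a smaller support, $F(f_t)$ therefore still converges. The limit points are critical whenever that limit is in $(0,1)$. For $\rho=1$, our results are stated for noiseless targets only.

## 6. Related Works

**Outlier and hard negative mining.** Chen et al. (2021) and Ming et al. (2022) analyze a single round of selection in Gaussian models. Felzenszwalb et al. (2010) prove that iterated hard negative mining recovers the SVM trained on all the data. In our setting, selection changes the objective being optimized.

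**Uncertainty sampling.** The closest work is by Mussmann and Liang (2018). They observed that sampling both classes near the boundary turns surrogate gradients into gradients of a smoothed 0–1 loss, and our use of (4) follows this idea. They prove convergence in probability to stationarity at a random iterate, assuming a growing ridge penalty and bounded iterates. Liu and Li (2023) develop such equivalent losses for gradient updates.

Here only one class is mined, so the update is not a preconditioned gradient of $F$. Lemma 3.2 takes the place of that property. Our conclusions hold almost surely for the last iterate and the unsmoothed error, with no penalty or boundedness assumption.

**Repeated retraining.** Perdomo et al. (2020) and Khorsandi et al. (2024) prove convergence of retraining when the data depend weakly enough on the model. Farina and Perdomo (2026) remove this condition for mixtures of iterates. Theorem 3.3 needs neither weak dependence nor mixing, and it identifies the objective that the limit optimizes.

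**Moment constraints and depth.** Constraints like (3) are imposed explicitly in minimax probability machines (Lanckriet et al., 2002) and hinge-minimax classifiers (Osadchy et al., 2015). Mining satisfies one without being asked to. The link between critical halfspaces and slice centroids goes back to Dupin; see Patáková et al. (2020).

## 7. Conclusion and Outlook

Boundary mining with fixed logits is a feasible descent method for a Neyman–Pearson problem whose level is the ratio of mined outliers to ID points. At equal class sizes, the problem degenerates to halfspace depth, and posterior sampling changes the decay exponent of the weights. It remains open how long a finite queue must be for convergence to survive. Whether unequal class sizes help when features are learned is a question for experiments.

## A. Identities for the Regression

**Definitions and notations.** Let $\mathcal S$ be the compact set of matrices $\mathbb E\,\phi\phi^\top$ of probability laws on $K$. Each $S\in\mathcal S$ determines the minimizer $f$ of (1) and the quantities
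$$E=\|f\|_S^2,\qquad \delta=-e^\top Sf,\qquad V=L(f;S).$$
Since $e^\top Se=1$, we have $\delta^2\le E$. A subscript $t$ means evaluation at $S_t$.

Let $\hat x_t$ and $\hat S_t$ be the averages of $x$ and $\phi\phi^\top$ over batch $t$. Let $\bar x_t$ be the mean of the first $t$ batches. We write $\mathbb E_t$ for expectation given the history just before $\tilde f_t$ is drawn. By (2) and Borel–Cantelli, $\zeta_t=\tilde f_t-f_t$ is almost surely $O(\sqrt{\log t/t})$.

Let $S_f$ be the mean of $\phi\phi^\top$ on the slice of $f$, so that $S_ff=0$ and $S_fe=\phi(m(f))$. Since $p\in C_c^\infty$, the functions $F$ and $q$ are smooth away from $f=0$, with $q=0$ at nonzero constants. The functions $m$ and $S_f$ are smooth on $\{q>0\}=\{0<F<1\}$. Positive constants $c,C$ may change from line to line.

The normal equation of (1) is
$$\rho(f-e)+S(f+e)=0.\tag{5}$$
Taking inner products with $f-e$ and with $e$, and substituting into (1), gives
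$$\rho|f-e|^2=1-E,\qquad \rho(1-\beta)=1-\delta,\qquad V=2-2\delta.\tag{6}$$
In particular, $\beta\ge1-\rho^{-1/2}$ and $|w|\le1$.

**Proof of Lemma 3.1.** By (6),
$$\rho\beta=\rho-1+\delta,\qquad \rho^2|w|^2=\rho(1-E)-(1-\delta)^2.$$
Therefore
$$\rho^2\beta^2-(\rho-1)\rho^2|w|^2=\rho\,[\delta^2+(\rho-1)E].$$
Divide by $\rho^2|w|^2$, and use $\operatorname{avg}a=-\delta/|w|$ and $\operatorname{avg}(a^2)=E/|w|^2$. ∎

**Proof of Lemma 3.2.** Put $b=\rho(f-e)$, so that $(\rho I+S)v=-b-\phi(y)$. The inner product of this equation with $v$ gives
$$\phi(y)^\top v=-\rho|v|^2-\|v\|_S^2-b^\top v.$$
Its inner product with $f-e$, together with $f(y)=0$ and (6), gives
$$b^\top v+(f-e)^\top Sv=1-\rho|f-e|^2=E.$$
By (5), $b^\top v+(f+e)^\top Sv=0$. Adding the last two equations gives $b^\top v=E/2-f^\top Sv$. Substituting into the first proves the identity. ∎

**Recursions.** Comparing (5) at times $t$ and $t+1$ gives
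$$f_{t+1}-f_t=\tfrac1{t+1}A_{t+1}^{-1}\big[\rho(e-f_t)-\hat S_{t+1}(f_t+e)\big].\tag{7}$$
Let $M_t$ be the average of $xx^\top$ over the mined outliers, and set
$$B_t=\rho I+M_t-\frac{\bar x_t\bar x_t^\top}{\rho+1},\qquad \kappa=\frac{2\rho}{\rho+1}.$$
Then $I\preceq B_t\preceq CI$ and $B_{t+1}-B_t=O(1/t)$. Eliminating $\beta$ from (5) and (2) gives
$$B_tw_t=-\kappa\bar x_t,\qquad \beta_t=\frac{\rho-1-\bar x_t^\top w_t}{\rho+1},\qquad \tilde w_t=w_t+\sigma(tB_t)^{-1/2}\xi,\tag{8}$$
with $\xi$ standard normal. The first equation implies
$$(t+1)w_{t+1}=tw_t-\kappa B_t^{-1}\hat x_{t+1}+O(|w_t|+1/t).\tag{9}$$

## B. Tools from Stochastic Approximation

The first two lemmas are standard arguments (cf. Benaïm, 1999). We include them because we need random step sizes. Given steps $\gamma_t>0$, call a sequence $(r_t)$ *negligible* if
$$\sup_{k>t}\frac{\big|\sum_{s=t}^{k-1}\gamma_sr_s\big|}{1+\sum_{s=t}^{k-1}\gamma_s}\to0 .$$
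Every sequence tending to zero is negligible. The *length* of a time interval is the sum of its steps.

**Lemma B.1.** *Suppose $\gamma_t$ is known at time $t$, $r_t$ is known at time $t+1$, $|r_t|\le C$ and $\mathbb E_tr_t=0$. Then $(r_t)$ is almost surely negligible on the event $\gamma_t=O(t^{-1/2})$.*

*Proof.* By truncation, assume $\gamma_t\le Ct^{-1/2}$. On an interval of length at most 2 starting at $t$, we have $\sum\gamma_s^2\le2Ct^{-1/2}$. By the maximal Azuma–Hoeffding inequality, some partial sum exceeds $\epsilon$ in absolute value with probability at most $2\exp(-c\epsilon^2\sqrt t)$. Apply Borel–Cantelli, and split longer intervals into pieces of length between 1 and 2. ∎

**Lemma B.2.** *Let $\gamma_t\to0$ and $\sum\gamma_t=\infty$. Let $(Z_t)$ lie in a compact set, with $|Z_{t+1}-Z_t|=O(\gamma_t)$. Let $W$ and $D\ge0$ be continuous on this set, and suppose $W(\{D=0\})$ has empty interior. If*
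$$W(Z_{t+1})-W(Z_t)=\gamma_t(-D(Z_t)+r_t)$$
*with $(r_t)$ negligible, then $W(Z_t)$ converges and $D(Z_t)\to0$.*

*Proof.* Suppose $W(Z_t)$ does not converge. Then it crosses upward, infinitely often, some interval $[a,b]$ with $a<b$ that is disjoint from the compact set $W(\{D=0\})$. On $W^{-1}[a,b]$ we have $D\ge c$. During a late crossing of length $\ell$, the increase is at most $-c\ell+o(1)(1+\ell)\le o(1)$, a contradiction.

Now suppose $D(Z_t)\ge2\eta>0$ infinitely often. Each such time begins an interval of fixed length on which $D\ge\eta$. On late intervals of this kind $W$ drops by a fixed amount, contradicting its convergence. ∎

The third tool is a special case of Raimond and Tarrès (2023, Theorem 2.2.4).

**Lemma B.3.** *Let*
$$Z_{t+1}-Z_t=\frac{H(Z_t)+\varepsilon_{t+1}+r_{t+1}}{t+1},$$
*with $(r_t)$ adapted and $(\varepsilon_t)$ bounded martingale differences. Suppose $H$ is $C^2$ near a zero $Z_*$, and $DH(Z_*)$ has an eigenvalue with positive real part. Let $\Pi$ be the spectral projection for all such eigenvalues. Then the event*
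$$Z_t\to Z_*,\qquad \sum|r_t|^2<\infty,\qquad \liminf\mathbb E_t|\Pi\varepsilon_{t+1}|^2>0$$
*has probability zero.*

## C. Convergence for ρ > 1

We first exclude convergence to a constant detector.

**Lemma C.1.** *If $\rho>1$, then almost surely $w_t\not\to0$.*

*Proof.* Put $\theta_t=-\sqrt t\,w_t$ and $\tilde\theta_t=-\sqrt t\,\tilde w_t$. By (9),
$$\theta_{t+1}=\theta_t+\kappa t^{-1/2}B_t^{-1}\hat x_{t+1}+O(|\theta_t|/t+t^{-3/2}).\tag{10}$$
When $|w_t|$ is small, $f_t\ge c$ on $K$. Outside an event of conditional probability $O(\exp(-ct))$, the sample $\tilde f_t$ is then positive on $K$, so every new point maximizes $\tilde\theta_t^\top x$ over $K$. Since $K$ contains a ball about $0$, this gives
$$\tilde\theta_t^\top\hat x_{t+1}\ge c|\tilde\theta_t|,\qquad \theta_t^\top\hat x_{t+1}\ge c|\theta_t|-C\sigma|\xi|.\tag{11}$$

*For $\sigma>0$, the sequence $(\theta_t)$ is unbounded.* Define
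$$\Lambda_B(\theta)=\mathbb E\max_{x\in K}(\theta-\sigma B^{-1/2}\xi)^\top x.$$
This is a Gaussian smoothing of a coercive convex function. It is smooth in $(\theta,B)$ and has a positive definite Hessian in $\theta$. Its minimizer $\theta^*(B)$ is therefore smooth in $B$.

Fix $R$, and put $y_t=\theta_t-\theta^*(B_t)$ and $U_t=y_t^\top B_ty_t$. Suppose $|\theta_t|\le R$ and $t$ is large. Up to exponentially small errors, $\mathbb E_t\hat x_{t+1}=\nabla\Lambda_{B_t}(\theta_t)$. The inner product of this gradient with $y_t$ is at least $c|y_t|^2$. Also $\mathbb E_t|\hat x_{t+1}|^2\ge c$ by (11). Hence (10) gives
$$\mathbb E_tU_{t+1}-U_t\ge\frac{c|y_t|^2}{\sqrt t}+\frac ct-\frac{C|y_t|}t-\frac C{t^{3/2}}\ge\frac c{2t}.$$
The process $U_t$ is bounded until $|\theta_t|$ exceeds $R$, and $\sum1/t=\infty$. Optional stopping shows that this exit occurs almost surely after any given time.

*The sequence then escapes.* Work on the event $w_t\to0$, and put $N_t=(\theta_t^\top B_t\theta_t)^{1/2}$. When $N_t>0$, convexity of the norm and (10) give
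$$N_{t+1}-N_t\ge t^{-1/2}\big(\kappa\,\theta_t^\top\hat x_{t+1}/N_t-o(1)\big).$$
The ratio on the right is bounded. By (11), its conditional mean is at least $c$ when $N_t\ge R$, for a suitable $R$.

If $\sigma>0$, start at a late time with $N_t\ge R+1$. Lemma B.1 and induction show that $N$ stays above $R$ from then on, and that eventually $N_t\ge c\sqrt t$.

If $\sigma=0$, the ratio itself is at least $c$ whenever $N_t>0$. Arbitrarily late such times exist, because $w_t=0$ triggers a random batch. So again $N_t\ge c\sqrt t$ eventually. In both cases this contradicts $w_t\to0$. ∎

**Proof of Theorem 3.3.**

*Step 1: the FPR converges.* For $S\in\mathcal S$ with $q(f)>0$, take $v$ from Lemma 3.2 with $y=m(f)$, and set
$$D(S)=-\nabla F(f)^\top v=q(f)\big[\rho|v|^2+\tfrac12\|v\|_S^2+\tfrac12\|v-f\|_S^2\big].$$
Set $D(S)=0$ when $q(f)=0$. Since $v$ is bounded, $D$ is continuous.

Suppose $D(S)=0$ and $q(f)>0$. Then $v=0$ and $E=0$, so $\delta=0$. Now (6) gives $f\in\mathcal T$, and $v=0$ gives $m(f)=-\rho w$. Thus $f$ is critical for $F|_{\mathcal T}$. If instead $q(f)=0$, then $F(f)\in\{0,1\}$. By Sard's theorem, the values of $F$ on $\{D=0\}$ form a null set.

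By (7) and Taylor's theorem,
$$t\,[F(f_{t+1})-F(f_t)]=\nabla F(f_t)^\top A_t^{-1}\big[\rho(e-f_t)-\hat S_{t+1}(f_t+e)\big]+O(1/t).$$
Replace $\hat S_{t+1}$ by its mean given the history and $\tilde f_t$. This changes the right side by a bounded martingale difference. Now fix $\eta>0$.

- When $q(f_t)\ge\eta$, that mean is $S_{f_t}+o(1)$ because $\zeta_t\to0$. The resulting expression is $-D(S_t)+o(1)$.
- When $q(f_t)<\eta$, both the expression and $D(S_t)$ are $O(\eta)+o(1)$.

Since $\eta$ is arbitrary, Lemmas B.1 and B.2 apply with $Z_t=S_t$ and $\gamma_t=1/t$. So $F(f_t)\to F_\infty$ and $D(S_t)\to0$. If $0<F_\infty<1$, every limit point of $(f_t)$ is critical.

*Step 2: the limit lies in $(0,1)$.* By (6), every $f_t$ is positive on a fixed ball about $0$, so $F_\infty>0$.

Suppose $F_\infty=1$, and put $h(S)=\min_Kf$. Every limit point of $(S_t)$ has $h\ge0$. New points minimize $|\tilde f_t|$ on $K$, so they satisfy $f_t(x)=h(S_t)+o(1)$. Evaluate the next loss at $f_t$ and use $\|f+e\|_S^2\ge(1-\delta)^2$. This gives
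$$(t+1)(V_{t+1}-V_t)\le-G(S_t)+o(1),\qquad G=(1-\delta)^2-(1+h)^2.\tag{12}$$

At a limit point, $-\delta\ge h\ge0$, so $G\ge0$. We claim that $G>0$ there unless $w=0$. Indeed, if $G=0$, then $f$ equals its minimum $h$ almost surely under a law representing $S$. Thus $\delta=-h$ and $E=h^2$, and (6) gives
$$\rho\beta=\rho-1-h,\qquad \rho|w|^2=(1+h)(\beta-h).$$
If $w\neq0$, the supporting hyperplane $\{f=h\}$ of $K$ has squared distance
$$\frac{(\beta-h)^2}{|w|^2}=\frac{\rho(\beta-h)}{1+h}\le\rho-1$$
from $0$. This contradicts $\mathcal B_\rho\subset\operatorname{int}K$, proving the claim.

The best constant function has loss $V_{\max}=4\rho/(\rho+1)$ for every $S$. Hence $V<V_{\max}$ exactly when $w\ne0$. By Lemma C.1, there is $\eta>0$ with $V_t\le V_{\max}-\eta$ infinitely often. By the claim and compactness, $G\ge c$ at all limit points with $V\le V_{\max}-\eta$.

For large $t$, (12) therefore shows that $V_t\le V_{\max}-\eta$ implies $V_{t+1}\le V_t-c/(2t+2)$. This forces $V_t\to-\infty$, which is impossible. Part (a) follows.

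*Step 3: saddles and maxima are avoided.* Under the hypothesis of (b), there are finitely many critical points. Since $f_{t+1}-f_t\to0$, the sequence converges to one of them. Fix a critical point $f_*$ whose Hessian has a negative eigenvalue. On the event $f_t\to f_*$, the martingale strong law gives $S_t\to S_{f_*}$.

We apply Lemma B.3 to $Z_t=(f_t,S_t)$ and $Z_*=(f_*,S_{f_*})$. Near $Z_*$, define
$$H(f,S)=\big((\rho I+S)^{-1}g(f),\ S_f-S\big),\qquad g(f)=\rho(e-f)-\phi(m(f)).$$
Let $\varepsilon_{t+1}$ be the centered version of $(t+1)(Z_{t+1}-Z_t)$. The map $f\mapsto S_f$ is smooth near $f_*$, and $\zeta_t$ is a centered Gaussian with covariance $O(1/t)$. Hence $\mathbb E_t\hat S_{t+1}=S_{f_t}+O(1/t)$, and (7) gives $r_t=O(1/t)$.

The Jacobian of $H$ at $Z_*$ is block lower triangular. Its diagonal blocks are $J=A_*^{-1}Dg(f_*)$ and $-I$, where $A_*=\rho I+S_{f_*}$. The tangent space of $\mathcal T$ at $f_*$ is $T=\{e,f_*\}^\perp$. Since $S_{f_*}f_*=0$ and $S_{f_*}e=\rho(e-f_*)$, the symmetric matrix $A_*$ preserves $T$.

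On $\mathcal T$, equation (4) gives
$$g=-(0,\ m+\rho w)=-q^{-1}\operatorname{grad}(F|_{\mathcal T}).$$
Consequently $J$ preserves $T$, and
$$J|_T=-q(f_*)^{-1}(A_*|_T)^{-1}\operatorname{Hess}(F|_{\mathcal T}).$$
By Sylvester's law of inertia, $J$ has a positive eigenvalue with an eigenvector in $T$.

It remains to check the noise. The conditional covariance of the $f$-component of $\varepsilon_{t+1}$ converges to the covariance of $A_*^{-1}(0,\hat x-m(f_*))$, where $\hat x$ is a batch mean from the slice of $f_*$. This covariance is nondegenerate on $T$. By triangularity, the $f$-component of $\Pi\varepsilon_{t+1}$ is obtained by applying the unstable projection of $J$ to the $f$-component of $\varepsilon_{t+1}$. That projection does not vanish on $T$. Hence $\liminf\mathbb E_t|\Pi\varepsilon_{t+1}|^2>0$, and convergence to $f_*$ has probability zero. ∎

**Proof of Corollary 3.4.** Write $\|w\|_\Gamma^2=w^\top\Gamma w$. For a symmetric distribution function $\Psi$, elliptical symmetry gives
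$$F(f)=\Psi\Big(\frac{f(\nu)}{\|w\|_\Gamma}\Big),\qquad m(f)=\nu-\frac{f(\nu)\,\Gamma w}{\|w\|_\Gamma^2}.\tag{13}$$
If $\Gamma=I$, then $F=\Psi(\sqrt{\rho-1}+u^\top\nu)$ on $\mathcal T$, where $u=w/|w|$. At these arguments $\Psi'>0$. So there are exactly two critical points, a nondegenerate minimum and a nondegenerate maximum, and Theorem 3.3(b) applies.

For general $\Gamma$, let $f$ be critical with $F(f)<1/2$, so $f(\nu)<0$. Since $m(f)\in\mathcal B_\rho$, every feasible $f'=(\beta',w')$ has $f'(m(f))\ge0$. By (13) and Cauchy–Schwarz, $f'(\nu)\ge f(\nu)\|w'\|_\Gamma/\|w\|_\Gamma$. Thus $F(f')\ge F(f)$. ∎

## D. The Balanced Case

**Definitions and notations.** Let $\rho=1$. By (6) and (8),
$$f_t(x)=w_t^\top(x-\bar x_t/2),\qquad Y_t:=2t\beta_t=t\,w_t^\top B_tw_t,$$
$$tV_t=2t-Y_t,\qquad E_t=Y_t/t-|f_t|^2.$$
Evaluating the next loss at $f_t$ gives
$$(t+1)V_{t+1}=tV_t+(1-E_t)+\|f_t+e\|_{\hat S_{t+1}}^2-R_t,$$
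where $R_t=(t+1)\|f_{t+1}-f_t\|_{A_{t+1}}^2$ lies in $[0,C/t]$. Equivalently,
$$Y_{t+1}-Y_t=E_t-2f_t(\hat x_{t+1})-\|f_t\|^2_{\hat S_{t+1}}+R_t.\tag{14}$$

**Proof of Theorem 4.1.** The function $f_t$ vanishes at $\bar x_t/2\in\operatorname{int}K$, and new points minimize $|\tilde f_t|$. Hence $|f_t(x)|\le C|\zeta_t|$ at every new point. Also $E_t\le(1-c)Y_t/t$. For $y_t=Y_t/t$, equation (14) therefore gives
$$(t+1)(y_{t+1}-y_t)\le-cy_t+o(1).$$
So $y_t\to0$. Thus $f_t$ and $\bar x_t$ tend to zero, and so does $z(f_t)\le|\bar x_t|/2$. This proves (a).

If $\sigma=0$, then (14) shows that $Y_t$ is nondecreasing. It is almost surely positive from time 2 on, so $|w_t|\ge ct^{-1/2}$. In both cases of (b), the steps $\gamma_t=1/(t|w_t|)$ thus satisfy $1/t\le\gamma_t=O(t^{-1/2})$. In both cases we also have $\tilde f_t/|w_t|=(0,u_t)+o(1)$.

By (9), $u_{t+1}$ is a positive multiple of $u_t-\gamma_t(B_t^{-1}\hat x_{t+1}+o(1))$. Given the history and $\tilde f_t$, the mean of $\hat x_{t+1}$ is $m(0,u_t)+o(1)$. By (4) and Lemma B.1,
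$$F_0(u_{t+1})-F_0(u_t)=\gamma_t\big[-q(0,u_t)\,m(0,u_t)^\top B_t^{-1}m(0,u_t)+r_t\big]$$
with $(r_t)$ negligible. The drift vanishes exactly when $u_t$ is critical for $F_0$. Sard's theorem and Lemma B.2, with $Z_t=(u_t,B_t)$, prove (b). ∎

**Proof of Theorem 4.2.** By (13), the critical points of $F_0$ are $\pm u_*$. Whenever Theorem 4.1(b) applies, $u_t$ converges to one of them, since its increments vanish. The martingale strong law then gives $S_t\to S_{(0,u_*)}$. Consequently
$$B_t\to I+M_*,\qquad Y_t\sim t|w_t|^2,\qquad E_t=o(Y_t/t).\tag{15}$$
For $\sigma=0$, equation (14) now gives $0\le Y_{t+1}-Y_t\le o(Y_t/t)+C/t$. Hence $Y_t=t^{o(1)}$, proving (a). From now on let $\sigma>0$.

*Step 1: the weights are at least of order $t^{-1/3}$.* In this step only, change coordinates by $x\mapsto\Gamma^{-1/2}x$, so that $K$ is a ball of some radius $R$ about $\nu$. The relations (8) persist with a transformed $B_t$, still bounded above and below. By (2),
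$$\tilde f_t(x)=\tilde w_t^\top(x-\bar x_t/2)+\sigma\xi_0/\sqrt{2t},$$
where $\xi_0$ is standard normal and independent of $\tilde w_t$.

Put $\tilde u=\tilde w_t/|\tilde w_t|$ and $a=\tilde u^\top(\bar x_t/2-\nu)$. Given $\tilde f_t$, the expected batch mean is
$$\nu+\tilde u\,\operatorname{clip}_{[-R,R]}\Big(a-\frac{\sigma\xi_0}{\sqrt{2t}\,|\tilde w_t|}\Big).$$
Averaged over $\xi_0$, the clipped term is odd, nondecreasing and 1-Lipschitz in $a$. It therefore equals $\lambda a$ for some $\lambda\in[0,1]$.

Let $X_t=t\,\nu^\top\bar x_t$ and $s^2=|\nu|^2-(\tilde u^\top\nu)^2$. Then
$$\mathbb E_t[X_{t+1}-X_t\mid\tilde w_t]\ \ge\ s^2-\tfrac12|\nu^\top\bar x_t|-\tfrac12s|\bar x_t|\ \ge\ \frac{s^2}2-\frac{|X_t|}{2t}-\frac{|\bar x_t|^2}8.$$
Let $\perp$ denote the component orthogonal to $\nu$, so that $s=|\nu||\tilde w_t^\perp|/|\tilde w_t|$. With probability at least $c$, the Gaussian vector $\omega=\sqrt t(\tilde w_t-w_t)$ satisfies $|\omega|\le C$, $|\omega^\perp|\ge c$ and $\omega^\top w_t^\perp\ge0$. Hence
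$$\mathbb E_ts^2\ge c\,\frac{1+t|w_t^\perp|^2}{1+t|w_t|^2}.$$
Fix a small $\eta>0$, and recall that $\bar x_t\to0$.

- If $|w_t^\perp|>\eta|w_t|$, then $\mathbb E_ts^2\ge c$, which dominates $|\bar x_t|^2$.
- Otherwise $|X_t|/t=|\nu^\top B_tw_t|$ is comparable to both $|w_t|$ and $|\bar x_t|$. In particular, $|\bar x_t|^2=o(|X_t|/t)$.

In both cases, for large $t$,
$$\mathbb E_t[X_{t+1}-X_t]\ge\frac{ct}{t+X_t^2}-0.6\,\frac{|X_t|}t.$$

The martingale part of $X_t$ has bounded increments, so it is $o(t^{2/3})$. Write the predictable part as $t^{2/3}y_t$. Then $y_{t+1}-y_t\to0$ and
$$(t+1)^{2/3}t^{1/3}(y_{t+1}-y_t)\ge\frac c{1+y_t^2}-0.6|y_t|-\big(\tfrac23+o(1)\big)y_t-o(1).$$
Since $2/3>0.6$, there is $\eta'>0$ such that the right side eventually exceeds a positive constant whenever $y_t\le\eta'$. As $\sum1/t=\infty$, we obtain $\liminf y_t\ge\eta'$.

Thus $|w_t|\ge ct^{-1/3}$ eventually, so Theorem 4.1(b) and (15) apply. Moreover $\nu^\top B_tw_t=-X_t/t<0$ eventually. This selects the limit $u_*$ rather than $-u_*$.

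*Step 2: the constant.* Return to the original coordinates. Outside an event of conditional probability $O(\exp(-ct^{1/3}))$, the batch comes from the slice of $f_t+\zeta_t$. On that slice, $f_t(x)=-\zeta_t^\top\phi(x)$.

The map $m$ is homogeneous of degree zero and smooth near $(0,u_*)$. Differentiating (13) gives
$$D_wm(0,u_*)=|\Gamma^{-1}\nu|\Big(\Gamma-\frac{\Gamma u_*u_*^\top\Gamma}{u_*^\top\Gamma u_*}\Big).$$
Expand $\zeta_t^\top\phi(m(f_t+\zeta_t))$ in $\zeta_t$. The linear term has mean zero. The cubic remainder has mean $O(t^{-3/2}|w_t|^{-2})$, which is $o(1/(t|w_t|))$ by Step 1. For the quadratic term, use (2) and $A_t\to\operatorname{diag}(2,I+M_*)$. The result is
$$-\mathbb E_tf_t(\hat x_{t+1})=\frac{\sigma^2\tau+o(1)}{t|w_t|}.\tag{16}$$

The centered terms $f_t(\hat x_{t+1})-\mathbb E_tf_t(\hat x_{t+1})$ have conditional variance $O(1/t)$, so their partial sums are almost surely $o(t^{1/3})$. The last two terms of (14) have partial sums $O(\log^2t)$. Remove these contributions from $Y_t$, and call the result $Q_t$.

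Since $Y_t\ge ct^{1/3}$, we have $Q_t\sim Y_t\sim t|w_t|^2$. By (14)–(16),
$$Q_{t+1}-Q_t=\frac{2\sigma^2\tau+o(1)}{\sqrt{tQ_t}}+o(Q_t/t).$$
The right side is $O(Q_t/t)$. Hence $\chi_t=Q_t^{3/2}/\sqrt t$ satisfies
$$t(\chi_{t+1}-\chi_t)=3\sigma^2\tau+o(1)-\big(\tfrac12+o(1)\big)\chi_t.$$
Therefore $\chi_t\to6\sigma^2\tau$. Since $\chi_t\sim t|w_t|^3$, this proves (b). ∎
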